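# Beyond Poisson: Identifiability of Multi-View Models with Unknown Channels and Arbitrarily Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Podosinnikova, Bach, and Lacoste-Julien (2016) proved that non-Gaussian, discrete, and mixed canonical correlation analysis are identifiable. Their theorem needs finite covariances, loading matrices of full column rank, and a known observation channel, either linear or Poisson. We remove all three assumptions at once. Each source may reach each coordinate through its own unknown Lévy process, and the number of sources is arbitrary. The loadings and channels are identifiable if the sources have inequivalent columns, reach both views and at least three coordinates, and avoid a small class containing the Gaussian and Poisson laws. Three cannot be lowered to two, and Poisson sources cannot be admitted. The proof rests on a uniqueness theorem for superpositions of additively separable functions. For the three original models, we also obtain necessary and sufficient conditions.

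## 1 Introduction

Canonical correlation analysis (CCA; Hotelling, 1936) describes what two views of the same data have in common. In its Gaussian formulation (Bach & Jordan, 2005), the distribution of the data does not determine the individual columns of the loading matrices. Podosinnikova et al. (2016) resolved this with three semi-parametric models, for continuous, count, and mixed data. Their Theorem 1 identifies the loadings if the covariances exist, both loading matrices have full column rank, no source is deterministic, and at most one is Gaussian.

That guarantee allows no more sources than the smaller view has coordinates. It also takes for granted that counts are exactly Poisson given the latent variables. If words occur in bursts of unknown law, it does not say whether different topics with different bursts could explain the same data.

This paper makes three contributions.

**Unknown channels.** We embed the three models in one whose observation mechanism is unknown and nonparametric (Section 2.1). We prove its identifiability for any number of sources, with no moment assumptions on the sources or the noise (Theorem 1). Two examples show that the hypotheses cannot be dropped (Section 4).

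**Exact conditions for known channels.** For the original models, we replace the rank and moment assumptions by necessary and sufficient conditions (Theorem 2). This result contains the theorem of Podosinnikova et al. (2016).

**A functional equation.** Classical proofs in independent component analysis (ICA) separate functions of linear forms. Unknown channels replace the linear forms by unknown sums of one-variable functions. Theorem 3 separates any finite number of such terms (Section 3).

## 2 Multi-view models

### 2.1 Extensions of non-Gaussian, discrete, and mixed CCA

**Known channels.** The observation $x=[x^{(1)};x^{(2)}]$ has $M=M_1+M_2$ coordinates. Let $D=[D_1;D_2]\in\mathbb R^{M\times K}$ and
$$y=D\alpha+\varepsilon,\tag{1}$$
where $\alpha_1,\dots,\alpha_K,\varepsilon^{(1)},\varepsilon^{(2)}$ are mutually independent. Within a view, the noise may have any dependence structure. The three models of Podosinnikova et al. (2016) are:

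- *Non-Gaussian CCA* (NCCA): $x=y$.
- *Discrete CCA* (DCCA): $x\mid y\sim\mathrm{Poisson}(y)$ coordinatewise, with $D,\alpha,\varepsilon\ge0$.
- *Mixed CCA* (MCCA): $x^{(1)}=y^{(1)}$ and $x^{(2)}\mid y\sim\mathrm{Poisson}(y^{(2)})$, with $y^{(2)}\ge0$.

**Unknown channels.** We define *Lévy CCA* by
$$x_m=\sum_{k=1}^K L_{mk}(\alpha_k)+\varepsilon_m,\qquad m=1,\dots,M.\tag{2}$$
The *channels* $L_{mk}$ are Lévy processes, possibly zero. The channels, the sources, and the two noise vectors are mutually independent. The loadings are $D_{mk}=\mathbb E L_{mk}(1)$. Each view has one of two types:

- In a *positive* view, the channels are subordinators with finite mean and the noise is non-negative.
- In a *real* view, $\mathbb E e^{\delta|L_{mk}(1)|}<\infty$ for some $\delta>0$ and the noise is arbitrary.

Sources are non-negative, with one exception. If both views are real and $L_{mk}(a)=D_{mk}a$ for all $m$, then $\alpha_k$ may take both signs, and we call column $k$ *linear*.

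Write $\mathbb E e^{-zL_{mk}(a)}=e^{-a\Phi_{mk}(z)}$. We identify the $k$-th *column* of the model with the function
$$w_k(t)=\sum_m\Phi_{mk}(t_m),$$
which determines the laws of its channels. It *reaches* coordinate $m$ if $\Phi_{mk}\not\equiv0$. Columns $w$ and $cw$, with real $c\neq0$, are *equivalent*. They differ only by a rescaling of the source, and their loadings are proportional.

Model (2) contains NCCA, where $\Phi_{mk}(z)=D_{mk}z$. It contains DCCA, where $\Phi_{mk}(z)=D_{mk}(1-e^{-z})$ and the noise is $\mathrm{Poisson}(\varepsilon)$, and likewise MCCA with $\alpha,D_2,\varepsilon^{(2)}\ge0$. It also covers $x_m=L_m(y_m)$ for $D,\alpha,\varepsilon\ge 0$ and unknown subordinators $L_m$ of unit mean, such as negative binomial, compound Poisson, or gamma processes.

**Related work.** For linear mixtures, uniqueness of the non-Gaussian columns without rank or moment assumptions goes back to Kagan et al. (1973); see also Eriksson & Koivunen (2004) and Forré (2026). Wang & Seigal (2026) settled overcomplete ICA with one Gaussian source. Our Theorem 2 adapts these arguments to two views with arbitrary noise. Bonhomme & Robin (2009) allow dependent errors but use moments up to order four. Pandeva & Forré (2023) treat several views with full-rank mixing and Gaussian noise. In all these works the channel is linear. For counts, Lopez et al. (2024) and Chaussard et al. (2026) reduce identifiability to a noiseless problem by inverting a known channel.

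Construction (2) is a form of multivariate subordination (Barndorff-Nielsen et al., 2001). Belomestny (2011) studies inference for unknown independent Lévy processes run on a single common clock. Here arbitrarily many clocks are superposed.

The closest work to Theorem 3 concerns uniqueness of shallow Kolmogorov–Arnold networks (arXiv:2612.09318; arXiv:2612.38050), two preprints that we know only in part. The second already singles out exponential-polynomial outer functions as the obstruction for networks with three inputs and two hidden nodes. Theorem 3 allows any number of nodes on three or more inputs, with no rank or genericity condition. To our knowledge, this is new.

### 2.2 Identifiability

A *competitor* is any representation (2) of the same law of $x$ with the same view types. It need not satisfy the hypotheses of our theorems. A representation with $K$ sources is *identifiable* if every competitor with at most $K$ sources has exactly $K$, and its columns are equivalent to the original ones after a permutation. For a Gaussian source, we allow a separate scale factor in each view. In particular, identifiability determines $D_1$ and $D_2$ up to scaling and a joint permutation.

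An *exponential polynomial* is a finite sum $\sum_j p_j(z)e^{\mu_jz}$ with complex polynomials $p_j$ and $\mu_j\in\mathbb C$. A source $\alpha$ is *exceptional* if $\mathbb E e^{-z\alpha}=e^{P(z)}$ for imaginary $z$ near $0$, with $P$ an exponential polynomial. Constant, Gaussian, and Poisson variables are exceptional.

**Theorem 1.** *Lévy CCA is identifiable under either of the following conditions.*

*(i) Every column reaches both views and at least three coordinates in total, no two columns are equivalent, and no source is exceptional. Here $K$ is arbitrary. Moreover, every competitor, however many sources it has, contains all $K$ columns up to equivalence.*

*(ii) Each of $D_1,D_2$ has rank $K$ after deletion of any one row, no source is deterministic, and at most one source is Gaussian.*

Part (i) is the main result: three observed coordinates suffice to separate any finite number of sources and to determine their channels. Part (ii) admits exceptional sources, under a rank condition of the kind introduced by Anderson & Rubin (1956). The excluded class is small.

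**Proposition 1.** *An exceptional source has all exponential moments and is either constant or unbounded. If it is non-negative, then*
$$\mathbb E e^{-z\alpha}=\exp\Big(-\gamma z-\sum_{j=1}^J c_j(1-e^{-\lambda_jz})\Big)\tag{3}$$
*with $\gamma\ge0$, $\lambda_j>0$, and $c_j\in\mathbb R$. It is then carried by the discrete set $\gamma+\sum_j\lambda_j\mathbb N_0$.*

Thus (i) covers every non-negative source that is not discrete, every bounded non-constant source, and every heavy-tailed source.

For known channels, the relevant conditions are the following.

- **(C1)** Neither $D_1$ nor $D_2$ has a zero column, and no two columns of $D$ are proportional.
- **(C2)** $D_1\,\mathrm{diag}(\lambda)D_2^\top$ has rank at least two whenever $\lambda\in\mathbb R^K$ has at least two non-zero entries.

**Theorem 2.** *Consider NCCA, DCCA, or MCCA with no deterministic source, and take competitors from the same model.*

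*(a) DCCA and MCCA are identifiable if and only if (C1) holds. The same is true of NCCA without Gaussian sources.*

*(b) Let $D$ satisfy (C1). Then NCCA is identifiable for all noise laws and all source laws with at most one Gaussian if and only if (C2) holds.*

Full column rank of $D_1$ and $D_2$ implies both conditions, so Theorem 2 contains the original theorem without its covariance assumption. Condition (C1) holds for generic $D$ at every $K$. Condition (C2) comes from tensor decomposition (Jiang & Sidiropoulos, 2004). It holds generically for $K\le(M_1-1)(M_2-1)$, since that many generic rank-one matrices span no further rank-one direction (the generalized trisecant lemma; Chiantini & Ciliberto, 2002).

Both theorems are proved in Appendix B.

## 3 The generalized covariances

### 3.1 From two representations to one identity

Following Yeredor (2000) and Podosinnikova et al. (2016), we use the Hessian of the cumulant generating function away from the origin. Its cross-view block does not involve the noise.

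Fix a representation and a competitor. Discard the columns that miss a view, and group the remaining columns of both representations into equivalence classes. Choose representatives $v_1,\dots,v_n$, taking a column of the original representation whenever possible. Put
$$\theta_i(z)=\sum\pm\log\mathbb E e^{-cz\alpha}.$$
The sum runs over the sources $\alpha$ whose column $cv_i$ lies in class $i$. The sign is $+$ for the original representation and $-$ for the competitor.

**Lemma 1.** *There is a polydisc $\Omega\subset\mathbb C^M$ on which all $\theta_i(v_i)$ are holomorphic, no $v_i$ is an affine function of another, and*
$$\sum_{i=1}^n\theta_i''(v_i)\,(\nabla_1v_i)(\nabla_2v_i)^\top=0,\tag{4}$$
*where $\nabla_j$ is the gradient in $t^{(j)}$. If a source $\alpha$ is alone in class $i$ and $\theta_i$ equals an exponential polynomial $P$ on $v_i(\Omega)$, then $\mathbb E e^{-z\alpha}=e^{P(z)}$ for imaginary $z$ near $0$.*

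### 3.2 Separation of the terms

Call a non-constant holomorphic function on $\Omega$ *separable* if it has the form $\sum_m f_m(t_m)$. Let $R$ be the ring of finite sums of products $\prod_mf_m(t_m)$ of meromorphic one-variable functions.

**Theorem 3.** *Let $s,v_1,\dots,v_n$ be separable. Suppose that $s$ depends on at least three variables and that no $v_i$ is an affine function of $s$. If*
$$\theta(s)=\sum_{i=1}^n r_i\,\chi_i(v_i),$$
*where $r_i\in R$ and $\theta,\chi_i$ are holomorphic on $s(\Omega),v_i(\Omega)$, then $\theta$ is an exponential polynomial.*

The proof is in Appendix C.

## 4 Examples

Both views are positive in the two examples.

**Two coordinates are not enough.** Let $M_1=M_2=K=1$ and $w(t)=t_1/(1+t_1)+2t_2$. The first channel is compound Poisson with exponential jumps. Let $\alpha$ and $\varepsilon^{(1)}$ be standard exponential, and let $\varepsilon^{(2)}=0$. Then
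$$\mathbb E e^{-t^\top x}=(1+2t_1+2t_2+2t_1t_2)^{-1}.$$
This is symmetric in $t_1,t_2$, so the inequivalent column $2t_1+t_2/(1+t_2)$ yields the same law. Hence three cannot be replaced by two in (i), and full column rank alone does not suffice in (ii).

**One Poisson source can destroy identifiability.** Let $M_1=2$ and $M_2=1$. For $0<c\le1$, put
$$w^c(t)=\log\frac{1+t_1}{1+(1-c)t_1}+t_2+t_3.$$
The first channel is the subordinator with Lévy density $(e^{-u}-e^{-u/(1-c)})/u$, where the second term is absent for $c=1$. The loadings are $(c,1,1)$.

Since $e^{-w^c}$ is affine in $c$, we have $e^{-w^1}+e^{-w^{1/3}}=2e^{-w^{2/3}}$. Let $\xi$ be an independent exponential variable. The sources $(\xi+\mathrm{Poisson}(1),\,\mathrm{Poisson}(1))$ with columns $(w^1,w^{1/3})$ then give the same law as $(\xi,\,\mathrm{Poisson}(2))$ with columns $(w^1,w^{2/3})$. All hypotheses of (i) hold except that one source is exceptional, and even $D_1$ is not determined.

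## Conclusion

Identifiability of semi-parametric CCA requires neither moments of the sources and noise, nor a bound on the number of sources, nor knowledge of the channel. When the channel is unknown, Poisson sources join Gaussian ones as an obstruction. We have not classified the identifiable overcomplete models that have both unknown channels and exceptional sources, and we make no claim about estimation rates.

# Appendix

- Appendix A collects standard facts.
- Appendix B proves Lemma 1 and Theorems 1 and 2.
- Appendix C proves Theorem 3, independently of the other results.
- Appendix D proves Proposition 1.

## A Notation and standard facts

We write $\partial_m=\partial/\partial t_m$, and $e_k$ for the standard basis vectors. The exponent $\Phi_{mk}$ is holomorphic on $\operatorname{Re}z>0$ in a positive view, and on a disc about $0$ in a real view. It is real for real $z$. As $z\to0$, we have $\Phi_{mk}(z)\to0$ and $\Phi_{mk}'(z)\to D_{mk}$.

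We use *Marcinkiewicz's theorem* (Kagan et al., 1973, Lemma 1.4.2): if a characteristic function is the exponential of a polynomial near $0$, then the law is Gaussian or a point mass. It is a point mass if the polynomial is affine.

The next lemma is the classical Darmois–Skitovich argument, with two additional derivatives to remove the noise.

**Lemma 2.** *Let $c_1,\dots,c_n$ be pairwise non-proportional real vectors, each non-zero in both views. Suppose that, near a real point $t^0$,*
$$\sum_i\theta_i(c_i^\top t)=f(t^{(1)})+g(t^{(2)})+F(t),$$
*where all functions are continuous and $F$ is analytic. Then $\theta_i$ is analytic near $c_i^\top t^0$, and it is a polynomial there if $F=0$. The same holds for holomorphic functions and complex $c_i$.*

*Proof.* Fix $i$. Choose $n+1$ directions $h$ with $c_i^\top h=1$: one supported in each view and, for each $j\neq i$, one with $c_j^\top h=0$. Differentiate along all of them in the sense of distributions. This removes $f$, $g$, and the terms with $j\ne i$. Hence $\theta_i^{(n+1)}(c_i^\top t)$ equals a derivative of $F$, which gives both claims. ∎

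## B Identifiability

### B.1 Proof of Lemma 1

Let $\mathcal T$ be the set of $t$ whose coordinates are positive in positive views and small imaginary in real views. Conditioning on the sources gives, for $t\in\mathcal T$,
$$\mathbb E e^{-t^\top x}=\prod_k\mathbb E e^{-w_k(t)\alpha_k}\prod_{j=1,2}\mathbb E e^{-t^{(j)\top}\varepsilon^{(j)}}.$$
Let $t^*$ have coordinates $1$ in positive views and $0$ in real views. All factors are continuous on $\mathcal T$ and positive at $t^*$. Taking principal logarithms in both representations gives
$$\sum_i\theta_i(v_i(t))=f(t^{(1)})+g(t^{(2)}),\qquad t\in\mathcal T\text{ near }t^*.\tag{5}$$
The continuous functions $f,g$ collect the noises and the discarded columns.

In a class that is not linear, the scale factors $c$ are positive. Indeed, a non-zero subordinator has $\Phi(1)>0$, and a non-deterministic real channel has $\Phi''(0)<0$. The sources of such a class are non-negative. Hence $\theta_i$ is holomorphic at all $z$ near $v_i(t^*)$ with $\operatorname{Re}z>0$.

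*At least one positive view.* Then $v_i(t^*)>0$ for every $i$. We take for $\Omega$ a small polydisc about $t^*$.

*Two real views.* Call $t\in\mathcal T$ *regular* if all its coordinates are non-zero. For small real $u\ne0$ we have $\operatorname{Re}\Phi(\mathrm iu)\ge0$, strictly so for a non-deterministic channel. The terms of the non-linear classes are therefore holomorphic near every small regular point.

For a linear class $i$, the hyperplane $v_i=0$ contains small regular points, because $v_i$ involves at least two coordinates. Apply Lemma 2 at such a point, in the variables $\operatorname{Im}t$, with the non-linear terms collected in $F$. It shows that $\theta_i$ extends holomorphically to a disc about $0$. We now take for $\Omega$ a small polydisc about a regular point, so close to $0$ that $v_i(\Omega)$ lies in this disc for every linear class.

In both cases, the cross-view second derivatives of the left side of (5) are holomorphic on $\Omega$ and vanish on $\mathcal T\cap\Omega$. This set contains a product of segments, so they vanish on $\Omega$. This proves (4).

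Suppose that $v_j=cv_i+c'$ on $\Omega$. The derivatives of the channel exponents are then proportional with the common factor $c$. By analytic continuation and $\Phi(0)=0$, we get $v_j=cv_i$ with $c$ real and non-zero. Hence $i=j$.

Finally, let $\alpha$ be alone in class $i$, with $\theta_i=P$ on $v_i(\Omega)$. In a linear class, this equality extends to the disc about $0$. In any other class, $\mathbb E e^{-z\alpha}=e^{P(z)}$ extends to the right half-plane and, by continuity, to its boundary. ∎

### B.2 Identifiability with arbitrarily many sources

We prove Theorem 1(i). Call an original column *matched* if its class contains a column of the competitor.

Suppose that $w_k$ is unmatched, so that $\alpha_k$ is alone in its class. Number this class $k$. Choose coordinates $m,m'$ reached by $w_k$, one in each view. Entry $(m,m')$ of (4) reads
$$\theta_k''(w_k)=-\sum_{i\ne k}\frac{\partial_mv_i\;\partial_{m'}v_i}{\partial_mw_k\;\partial_{m'}w_k}\,\theta_i''(v_i).$$
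The coefficients belong to $R$, and $w_k$ depends on at least three variables. By Theorem 3, $\theta_k''$ is an exponential polynomial, and hence so is $\theta_k$. Lemma 1 makes $\alpha_k$ exceptional, a contradiction.

All $K$ columns are therefore matched. They are pairwise inequivalent, so a competitor with at most $K$ sources has no other column. ∎

### B.3 Identifiability under the rank condition

We prove Theorem 1(ii). The idea is to show that the competing columns are linear in suitable coordinates.

The rank condition implies that the original columns reach both views and lie in distinct classes, which we number $1,\dots,K$. Let $A_j$ be the $M_j\times K$ matrix with columns $\nabla_jw_k$. It tends to $D_j$ as $t\to0$. By analyticity, it has rank $K$ over the meromorphic functions on $\Omega$, even after deletion of any row.

If $w_k$ is unmatched, then $\theta_k''\not\equiv0$, since otherwise Lemma 1 would make $\alpha_k$ deterministic. In (4), move the classes $i>K$ to the right side. For each matched $k$, add $\mu_k(\nabla_1w_k)(\nabla_2w_k)^\top$ to both sides, with a constant $\mu_k$ such that $\theta_k''+\mu_k\not\equiv0$. We obtain
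$$A_1\Lambda A_2^\top=\tilde A_1\tilde\Lambda\tilde A_2^\top.\tag{6}$$
Here $\Lambda,\tilde\Lambda$ are diagonal and $\Lambda$ is invertible. The matrix $\tilde A_j$ has one column $\nabla_jv_i$ for each class containing a competing column.

The left side has rank $K$. So there are exactly $K$ such classes, and $\tilde A_j=A_jG_j$ for a unique invertible meromorphic matrix $G_j$. Each row of $A_j$ and $\tilde A_j$ depends only on its own variable. For any $m$, we can compute $G_j$ from $K$ rows that do not involve $t_m$. Hence $G_j$ is constant.

Split $w_k=p_k(t^{(1)})+q_k(t^{(2)})$. The representative of the $l$-th competing class equals $(G_1e_l)^\top p+(G_2e_l)^\top q$ up to a constant. The maps $p$ and $q$ have Jacobians $A_1^\top$ and $A_2^\top$, so they have local right inverses near a generic point.

By (4), the sum $\sum_i\theta_i(v_i)$ is a function of $t^{(1)}$ plus a function of $t^{(2)}$ on $\Omega$. Substitute the right inverses and apply Lemma 2 in the variables $(p,q)$. The coefficient vectors are non-proportional by Lemma 1, so every $\theta_i$ is a polynomial. By Lemma 1 and Marcinkiewicz's theorem, an unmatched source must be Gaussian.

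If all columns are matched, we are done. Otherwise exactly one, say $w_K$, is unmatched. Order the competing classes so that $G_1e_l=G_2e_l=e_l$ for $l<K$. From (6) we get $\Lambda=G_1\tilde\Lambda G_2^\top$. The rank-one matrix $\tilde\Lambda_{KK}(G_1e_K)(G_2e_K)^\top$ is therefore diagonal, with non-zero $(K,K)$ entry. Both $G_je_K$ are thus multiples of $e_K$. The last competing column is then $w_K$, rescaled separately in each view. ∎

### B.4 Identifiability with known channels

We prove Theorem 2(a). In MCCA, for real $\tau$ and $u\in(0,1)^{M_2}$,
$$\mathbb E\Big[e^{\mathrm i\tau^\top x^{(1)}}\prod_m(1-u_m)^{x^{(2)}_m}\Big]=\mathbb E\, e^{\mathrm i\tau^\top y^{(1)}-u^\top y^{(2)}}.$$
The right side is holomorphic for $\operatorname{Re}u>0$ and continuous up to imaginary $u$. So the law of $x$ determines the law of $y$. The same argument applies to DCCA, and it suffices to compare two representations (1) of $y$.

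Under (C1), no source of DCCA or MCCA is Gaussian. Otherwise some Poisson rate would have an independent non-degenerate Gaussian summand, and would be negative with positive probability.

Identity (5) for $y$ has only linear classes. By Lemma 2, every $\theta_i$ is a polynomial near $0$. Under (C1), the original columns lie in distinct classes, so Marcinkiewicz's theorem shows that every non-Gaussian column is matched. This proves sufficiency.

If (C1) fails, we can absorb a source into the noise of one view, or merge two sources with proportional columns. Either operation gives a competitor with fewer sources. ∎

### B.5 Case of one Gaussian source

We prove Theorem 2(b). Let $a_k,b_k$ be the columns of $D_1,D_2$.

*Sufficiency.* Let $\alpha_K$ be Gaussian. By B.4, the other columns are matched. If column $K$ is unmatched, at most one further class exists, say with loadings $[a;b]$. Take the cross-view Hessian of (5) at $0$, and then real parts. This gives
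$$\sum_k\lambda_ka_kb_k^\top=\mu\,ab^\top,\qquad\lambda_K=\operatorname{var}(\alpha_K)\neq0,$$
with right side zero if there is no further class. By (C2), $\lambda_k=0$ for $k<K$. Hence the further class exists, and $a,b$ are non-zero multiples of $a_K,b_K$.

*Necessity.* Suppose that $\sum_k\lambda_ka_kb_k^\top=ab^\top$, possibly zero, where $\lambda$ has at least two non-zero entries. If two of the matrices $a_kb_k^\top$ are proportional, we choose $\lambda$ so that $a=b=0$. Otherwise $ab^\top$ is a non-zero multiple of at most one of them. In both cases we may relabel and rescale so that $\lambda_K=1$ and $ab^\top$ is not a non-zero multiple of $a_Kb_K^\top$.

Let $\tilde D$ be $D$ with its last column replaced by $[a;b]$. Take $\alpha_K$ and $\tilde\alpha_K$ standard normal. For $k<K$, take the independent sums
$$\alpha_k=\xi_k+\mathcal N(0,\lambda_k^+),\qquad\tilde\alpha_k=\xi_k+\mathcal N(0,\lambda_k^-),$$
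with $\xi_k$ exponential and $\lambda_k^\pm$ the positive and negative parts of $\lambda_k$.

The Gaussian parts of $D\alpha$ and $\tilde D\tilde\alpha$ have the same cross-view covariance. Give each representation centered Gaussian noises whose covariances are the within-view covariances of the other's Gaussian part. The two laws then coincide, while the loadings differ even up to permutation and separate scalings. ∎

## C Separation of the terms

The plan is to remove the terms $\chi_i(v_i)$ one at a time, as in Abel's elimination method. Ordinary elimination only yields a differential equation for $\theta$ with variable coefficients. We show that each term can be removed by an operator with *constant* coefficients.

Let $\mathcal M$ be the field of meromorphic functions on $\Omega$, and let $Q\subset\mathcal M$ be the fraction field of $R$. Every non-zero meromorphic function of one variable is a unit of $R$.

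For separable $w$, write $w_m'=\partial_mw$ and $\operatorname{supp}w=\{m:w_m'\not\equiv0\}$. Let $\mathfrak g_w$ be the complex span of the derivations
$$\partial_m\quad(m\notin\operatorname{supp}w),\qquad\frac1{w_m'}\partial_m-\frac1{w_l'}\partial_l\quad(m,l\in\operatorname{supp}w).$$
They commute, preserve $R$, and kill all functions of $w$. Conversely, a function killed by $\mathfrak g_w$ is a function of $w$ near a generic point. A basis of $\mathfrak g_w$, together with $(1/w_m')\partial_m$ for one $m\in\operatorname{supp}w$, is an $R$-basis of $\bigoplus_lR\,\partial_l$.

In C.1 and C.2, $s$ and $w$ are separable, $|\operatorname{supp}s|\ge3$, and $w$ is not an affine function of $s$.

### C.1 Stable ideals

We use two standard devices of differential algebra, Wronskians and stable prime ideals (see Kaplansky, 1957).

**Lemma 3.** *A non-zero ideal of $R$ that is stable under all $\partial_m$ equals $R$.*

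*Proof.* Write a non-zero element as $b=\sum_{i=1}^nf_i(t_M)g_i$, where the $f_i$ are linearly independent over $\mathbb C$ and the $g_i\in R$ do not involve $t_M$. The Wronskian of the $f_i$ is a unit. Cramer's rule applied to $b,\partial_Mb,\dots,\partial_M^{n-1}b$ puts every $g_i$ in the ideal. Some $g_i$ is non-zero. Repeating the argument for the other variables puts a non-zero constant in the ideal. ∎

**Lemma 4.** *Let $0\ne\mathfrak b\subset\mathfrak a$ be ideals of $R$. If $\mathfrak b$ is $\mathfrak g_w$-stable and $\mathfrak a$ is $\mathfrak g_s$-stable, then $\mathfrak a=R$.*

*Proof.* Suppose that $\mathfrak a$ lies in a maximal ideal $\mathfrak m$. Fix a basis $X_1,\dots,X_{M-1}$ of $\mathfrak g_s$. The map
$$r\mapsto\sum_\beta(X^\beta r\bmod\mathfrak m)\,z^\beta/\beta!$$
is a ring homomorphism into the domain $(R/\mathfrak m)[[z_1,\dots,z_{M-1}]]$. Its kernel $\mathfrak p$ is a $\mathfrak g_s$-stable prime ideal containing $\mathfrak a$. Note that $\mathfrak p$ contains no non-zero function of one variable.

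We claim that $Xw\notin\mathfrak p$ for some $X\in\mathfrak g_s$. Suppose not. For $m\notin\operatorname{supp}s$ we get $w_m'\in\mathfrak p$, so $w_m'=0$. For $m\in\operatorname{supp}s$, put $\rho_m=w_m'/s_m'$. Then all differences $\rho_m-\rho_l$ lie in $\mathfrak p$.

Take three distinct indices $m,l,l'\in\operatorname{supp}s$ and apply $(1/s_m')\partial_m-(1/s_{l'}')\partial_{l'}$ to $\rho_m-\rho_l$. This gives $\rho_m'/s_m'\in\mathfrak p$, so every $\rho_m$ is constant. The constants are equal because their differences lie in $\mathfrak p$. Thus $w$ is an affine function of $s$, a contradiction.

Fix such an $X$, and a basis $Y_1,\dots,Y_{M-1}$ of $\mathfrak g_w$. Since $Xw$ is a unit of the localization $R_{\mathfrak p}$, the fields $X,Y_1,\dots,Y_{M-1}$ form a basis of $\bigoplus_mR_{\mathfrak p}\partial_m$. Reordering a product of these fields and of coefficients changes only terms of lower order. By induction on the order, every $\partial^\gamma$ is therefore an $R_{\mathfrak p}$-linear combination of the ordered products $X^iY^\beta$.

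Take $0\neq b\in\mathfrak b$. Then $Y^\beta b\in\mathfrak b\subset\mathfrak p$, and so $X^iY^\beta b\in\mathfrak p$. All derivatives $\partial^\gamma b$ thus lie in $\mathfrak pR_{\mathfrak p}\cap R=\mathfrak p$. They generate a non-zero proper ideal stable under all $\partial_m$, contrary to Lemma 3. ∎

### C.2 Removing one term

**Lemma 5.** *Let $N\subset\mathcal M$ be an $R$-module stable under all $\partial_m$. Let $\theta,\chi$ be holomorphic on $s(\Omega),w(\Omega)$, and put $W=\sum_{j\ge0}R\,\chi^{(j)}(w)$. If $\theta(s)\in N+W$, then $(\pi(d/ds)\theta)(s)\in N$ for some non-zero complex polynomial $\pi$.*

*Proof.* The module $N+W$ is stable under all $\partial_m$. It therefore contains $(\pi(d/ds)\theta)(s)$ for every $\pi$. Let $QN$ be the $Q$-span of $N$. The lemma follows from two facts.

- **(F1)** There is $\pi\ne0$ with $(\pi(d/ds)\theta)(s)\in QN$.
- **(F2)** An element of $(N+W)\cap QN$ that is killed by $\mathfrak g_s$ lies in $N$.

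*Proof of (F1).* The derivations act on the $Q$-vector space $\mathcal M/QN$. Let $\bar\chi_j$ and $\bar\theta_i$ be the classes of $\chi^{(j)}(w)$ and $\theta^{(i)}(s)$. Then
$$\partial_m\bar\chi_j=w_m'\bar\chi_{j+1},\qquad\partial_m\bar\theta_i=s_m'\bar\theta_{i+1},\qquad\bar\theta_0=\sum_{j\le J}r_j\bar\chi_j,\quad r_j\in R.$$
If $\bar\theta_0=0$, take $\pi=1$. Otherwise we may assume $r_J\neq0$. Since $w$ is not an affine function of $s$, some $X\in\mathfrak g_s$ has $Xw\neq0$. The equation $X\bar\theta_0=0$ is a linear relation among the $\bar\chi_j$ in which $\bar\chi_{J+1}$ has coefficient $r_JXw\neq0$.

Let $n$ be the first index such that $\bar\chi_n$ lies in the span of its predecessors. This span is stable under differentiation, so it contains all $\bar\chi_j$ and all $\bar\theta_i$. In particular $n\ge1$. Let $b_j,c_i\in Q^n$ be the coordinates of $\bar\chi_j,\bar\theta_i$ in the basis $\bar\chi_0,\dots,\bar\chi_{n-1}$, and put $C=[b_1,\dots,b_n]$. Since $\mathfrak g_w$ kills every $\bar\chi_j$, it kills every $b_j$. Moreover,
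$$c_0=\sum_{j\le J}r_jb_j,\qquad\partial_mc_i+w_m'Cc_i=s_m'c_{i+1}.\tag{7}$$

Pass to a small polydisc about a generic point. There $C$ and $b_0,\dots,b_J$ are holomorphic functions of $w$, the one-variable factors in the $r_j$ are holomorphic, and $s_m'$ has no zero for $m\in\operatorname{supp}s$. Let $Z(w)$ be an invertible matrix solution of $Z'=ZC$. By (7), $\partial_m(Zc_i)=s_m'Zc_{i+1}$ for all $m$. Hence, locally, $Zc_i=\gamma^{(i)}(s)$ for a holomorphic vector function $\gamma$, and
$$\gamma(s)=\sum_{j\le J}r_j(t)\,Z(w)b_j(w).\tag{8}$$

We now restrict (8) to a surface on which $w$ depends on one variable only. Let $\nabla_{-a}$ denote the gradient with coordinate $a$ deleted. We claim that, for some $a\in\operatorname{supp}s$, the vector $\nabla_{-a}s$ is not a meromorphic multiple of $\nabla_{-a}w$.

Otherwise, take distinct $a,a',l\in\operatorname{supp}s$. The multipliers for $a$ and $a'$ both equal $\mu=s_l'/w_l'$, so $\nabla s=\mu\nabla w$. Then $\mu=s_a'/w_a'$ as well, and so $\mu$ is a non-zero constant. This makes $w$ an affine function of $s$, which proves the claim.

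For this $a$, there is a meromorphic vector field in the variables other than $t_a$ that kills $w$ but not $s$. Move these variables along an integral curve through a generic point, and let $t_a$ vary freely. On the resulting surface $s=u+z$, where $u$ is the summand of $s$ depending on $t_a$ and $z$ is the sum of the others. The pair $(u,z)$ is a local coordinate system, and $w$ depends on $u$ only. Thus (8) becomes a Levi-Civita equation
$$\gamma(u+z)=\sum_{\nu=1}^{\nu_0}f_\nu(u)g_\nu(z),$$
with vector functions $f_\nu$ and scalar functions $g_\nu$.

Differentiate in $u$ at a fixed $u_0$. All the functions $z\mapsto\gamma^{(i)}(u_0+z)$ lie in one finite-dimensional complex vector space. Hence $\sum_i\pi_i\gamma^{(i)}=0$ for constants $\pi_i$, not all zero. As $Z$ is invertible, $\sum_i\pi_ic_i$ vanishes on an open set, and so it vanishes in $Q^n$. This is (F1).

*Proof of (F2).* Let $\eta\in\mathcal M/N$ be the class of the given element. For some $J$, it lies in the $R$-module $E$ generated by the classes of $\chi^{(j)}(w)$, $j\le J$. This module is $\mathfrak g_w$-stable. Since the element belongs to $QN$, the class $\eta$ lies in the torsion submodule $T$ of $E$. Put
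$$\mathfrak b=\operatorname{Ann}_RT\subset\mathfrak a=\operatorname{Ann}_R\eta.$$
We check the hypotheses of Lemma 4.

The ideal $\mathfrak a$ is $\mathfrak g_s$-stable because $\mathfrak g_s$ kills $\eta$. Let $Y\in\mathfrak g_w$. If $r\tau=0$, then $r^2Y\tau=0$, so $Y$ preserves $T$. For $b\in\mathfrak b$ and $\tau\in T$, it follows that $(Yb)\tau=Y(b\tau)-bY\tau=0$. So $\mathfrak b$ is $\mathfrak g_w$-stable.

It remains to see that $\mathfrak b\ne0$. Write $E=R^{J+1}/H$. Choose elements of $H$ that form a basis of $QH$, and let $\Delta\in R$ be a non-zero maximal minor of their matrix, with $\Delta=1$ if $H=0$. A vector $h\in R^{J+1}$ representing a torsion element lies in $QH$. By Cramer's rule, $\Delta h\in H$. Hence $\Delta\in\mathfrak b$.

Lemma 4 gives $\mathfrak a=R$, that is, $\eta=0$. ∎

### C.3 Proof of Theorem 3

The modules $W_i=\sum_jR\,\chi_i^{(j)}(v_i)$ are stable under all $\partial_m$, and $\theta(s)\in W_1+\dots+W_n$. Apply Lemma 5 successively for $i=n,\dots,1$, with $W=W_i$ and $N=W_1+\dots+W_{i-1}$. At each step, replace $\theta$ by the function just obtained. At the last step $N=0$.

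The product $\pi$ of the polynomials obtained is non-zero and satisfies $\pi(d/ds)\theta=0$ on the connected open set $s(\Omega)$. Hence $\theta$ is an exponential polynomial. ∎

## D Exceptional sources

We prove Proposition 1. If a characteristic function agrees near $0$ with an entire function, then the law has all exponential moments (Lukacs, 1970, Theorem 7.1.1). Thus $\mathbb E e^{-z\alpha}=e^{P(z)}$ on $\mathbb C$. If $\alpha$ is bounded, then $\operatorname{Re}P(z)\le\mathrm{const}\cdot|z|$. In that case $P$ is affine and $\alpha$ is constant.

Now let $\alpha\ge0$. The function $h=-\operatorname{Re}P$ is harmonic and non-negative on the right half-plane, and continuous up to its boundary. By the Herglotz representation, it is $\gamma\operatorname{Re}z$ plus the Poisson integral of $g(u)=h(\mathrm iu)$, where $\gamma\ge0$ and $g\in L^1(du/(1+u^2))$.

The function $g$ is an exponential polynomial, and the span of its translates lies in the same $L^1$ space. For each term $p(u)e^{\mu u}$ of $g$, this span contains $e^{\mu u}$. It also contains $ue^{\mu u}$ if $p$ is not constant. Integrability therefore forces $\mu$ to be imaginary and $p$ to be constant.

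Since $g(u)=-\log|\mathbb E e^{-\mathrm iu\alpha}|$ is real, even, and zero at $0$, it equals $\sum_jc_j(1-\cos\lambda_ju)$ with $c_j\in\mathbb R$ and $\lambda_j>0$. Its Poisson integral is $\operatorname{Re}\sum_jc_j(1-e^{-\lambda_jz})$. This determines $P$ up to an imaginary constant, and $e^{P(0)}=1$ gives (3). Expanding the exponential in (3) gives an absolutely convergent Dirichlet series with exponents in $\gamma+\sum_j\lambda_j\mathbb N_0$. By uniqueness of the Laplace transform, this set carries the law of $\alpha$. ∎
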